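# Marginal likelihood with exponentially many groups: optimal convergence of the hyperparameters of HGLasso and ARD

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hyperparameter Group Lasso (HGLasso) assigns a prior variance to each group of regression coefficients and estimates these variances by maximizing their marginal posterior. Automatic relevance determination (ARD) is a special case. Aravkin, Burke, Chiuso and Pillonetto identified the limits of the estimates when the number $p$ of groups is fixed and the sample size $n$ grows. For Gaussian regressors with a sparse, well-conditioned inverse covariance, we prove a finite-sample version in which the number of groups, their size and the sparsity may all grow. With fixed sparsity and group size, the same limits hold simultaneously for all groups whenever $\log p=o(n)$, at the rate $\sqrt{\log p/n}$. No estimator improves on this range or this rate, and the hyperprior does not have to be tuned. As a consequence, thresholded sparse Bayesian learning attains the usual sparse estimation rate for these non-orthogonal designs.

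## 1. Introduction

This paper concerns linear regression with $n$ observations and $m$ coefficients, arranged in $p$ blocks of which only $s$ are nonzero. An empirical Bayes treatment gives block $i$ a Gaussian prior with variance $\lambda_i$, integrates out the coefficients, and optimizes over $\lambda$. A flat hyperprior leads to ARD, or sparse Bayesian learning (MacKay, 1994; Tipping, 2001). An exponential hyperprior with rate $\gamma$ leads to HGLasso.

The main theorem of Aravkin, Burke, Chiuso and Pillonetto (2013; see also 2014) explains what this non-convex procedure estimates when the true coefficients are deterministic. If the dimensions are fixed and the regressors have a positive definite covariance, each $\hat\lambda_i$ converges in probability to an explicit function of the energy of its block. The optimization is restricted to a ball, and no rate is given.

Later results cover several neighbouring settings. Mu, Chen and Ljung (2018) study hyperparameter estimators in fixed dimension. Jiang et al. (2016) and Hu and Li (2022) let the dimension grow but estimate a fixed number of variances. Khanna and Murthy (2022) obtain support recovery from many measurement vectors with Gaussian coefficients. Majumdar (2026) considers the joint posterior mode, which is a different estimator.

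Two papers are closer to our problem. Yee and Atchadé (2015) prove that thresholded ARD has squared error $O(\sigma^2s\log p/n)$ for orthogonal regressors, which forces $p\le n$. They leave non-orthogonal designs as an open problem. Xiao and Slock (2026) describe a typical coordinate when the design has independent Gaussian entries and $p$ is proportional to $n$. They assume regularity of a branch of stationary points, including a uniform bound on the hyperparameters. We know of no earlier result that controls every hyperparameter, from one measurement vector and with fixed $\gamma$, when $p>n$.

The obstacle is overfitting. Even for orthogonal regressors, ARD retains about 32% of the null coefficients (Yee and Atchadé, 2015), and its total squared error is of order $p\sigma^2/n$. One therefore cannot begin by proving consistency of the whole coefficient vector, as is done in fixed dimension. The usual analysis of the Group Lasso (Lounici et al., 2011) is also unavailable, because it needs a penalty that dominates the noise. We show that the overfitting is spread so thinly that no small collection of blocks is much affected. Our results are the following.

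- **(i)** For arbitrary well-conditioned regressors, the fixed-dimensional theorem extends to $m=o(n)$, to all stationary points, and without the ball (Proposition 2).
- **(ii)** For Gaussian regressors with a sparse inverse covariance and blocks of size about $k$, the squared error on the worst $s$ blocks is $O_P(\sigma^2s\{k+\log(ep/s)\}/n)$. This is our main result (Theorem 3). It allows exponentially many blocks and includes $\gamma=0$.
- **(iii)** For bounded $k$ this rate is minimax. For fixed $s$ and $k$, HGLasso is consistent in exactly the range of $p$ in which some estimator is (Proposition 4 and Corollary 5).
- **(iv)** Thresholding the hyperparameters yields a sparse estimator of the whole coefficient vector with the expected rate. This answers the question of Yee and Atchadé for our class of designs (Corollary 6).

Section 2 recalls the estimator, Section 3 states the results, and Section 4 discusses their scope. The longer proofs are in the Appendix.

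## 2. HGLasso and its hyperparameters

### 2.1 The estimator

The data are
$$y=G\bar\theta+v=\sum_{i=1}^pG^{(i)}\bar\theta^{(i)}+v,\qquad v\sim N(0,\sigma^2\mathbf I).\tag{1}$$
Here $\sigma^2$ is known, $v$ is independent of $G$, the blocks $\bar\theta^{(i)}\in\mathbb R^{k_i}$ are deterministic, and $m=\sum_ik_i$. Let $S$ be the set of nonzero blocks and $s=|S|$.

For $\lambda\in\mathbb R_+^p$ put $\Lambda=\operatorname{blockdiag}(\lambda_i\mathbf I_{k_i})$ and $\Sigma(\lambda)=\sigma^2\mathbf I+G\Lambda G^\top$. Given $\gamma\ge0$, the HGLasso estimate $\hat\lambda$ minimizes
$$F(\lambda;y)=\log\det\big(\sigma^{-2}\Sigma(\lambda)\big)+y^\top\Sigma(\lambda)^{-1}y+2\gamma\sum_i\lambda_i\tag{2}$$
over $\mathbb R_+^p$. The minimum is attained if no $G^{(i)}$ is zero. Ties may be broken in any measurable way.

The limit found by Aravkin et al. is the nonnegative solution $\bar\lambda_i$ of
$$k_i\bar\lambda_i+2\gamma\bar\lambda_i^2=\|\bar\theta^{(i)}\|^2.\tag{3}$$
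For ARD this is $\|\bar\theta^{(i)}\|^2/k_i$.

### 2.2 Optimality conditions

With $W=\Sigma(\hat\lambda)^{-1}$, the KKT conditions for (2) are
$$\|G^{(i)\top}Wy\|^2\le\operatorname{tr}(G^{(i)\top}WG^{(i)})+2\gamma,\quad\text{with equality if }\hat\lambda_i>0.\tag{4}$$
Under the prior $N(0,\hat\Lambda)$, the coefficients have posterior mean $\hat\theta=\hat\Lambda G^\top Wy$ and covariance $V=\hat\Lambda-\hat\Lambda G^\top WG\hat\Lambda$. We measure the error in block $i$ by
$$R_i^2=\|\hat\theta^{(i)}-\bar\theta^{(i)}\|^2+\operatorname{tr}V_{ii}.\tag{5}$$
This quantity also controls the hyperparameter.

**Lemma 1.** *At every KKT point,*
$$k_i\hat\lambda_i+2\gamma\hat\lambda_i^2=\|\hat\theta^{(i)}\|^2+\operatorname{tr}V_{ii},\qquad k_i\big(\hat\lambda_i^{1/2}-\bar\lambda_i^{1/2}\big)^2\le R_i^2.\tag{6}$$

*Proof.* Multiplying (4) by $\hat\lambda_i^2$ gives the identity, which for $\gamma=0$ is the familiar EM fixed point (Tipping, 2001). Let $h(x)=x\sqrt{k_i+2\gamma x^2}$. Then $h(\hat\lambda_i^{1/2})$ and $h(\bar\lambda_i^{1/2})$ are the norms of $(\hat\theta^{(i)},\sqrt{\operatorname{tr}V_{ii}})$ and $(\bar\theta^{(i)},0)$. They differ by at most $R_i$, and $h'\ge\sqrt{k_i}$. ∎

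## 3. Convergence properties of the empirical Bayes estimator

### 3.1 Properties using general regressors of full rank

The case of few coefficients is elementary.

**Proposition 2.** *Suppose that $c_{\min}\mathbf I\preceq G^\top G/n\preceq c_{\max}\mathbf I$ with $c_{\min}>0$, and let $\hat\theta_{LS}$ be the least squares estimate. At every KKT point,*
$$\sum_{i=1}^pR_i^2\le2\|\hat\theta_{LS}-\bar\theta\|^2+\frac{\sigma^2m}{n}\left(\frac1{c_{\min}}+\frac{2c_{\max}+4\gamma\sigma^2/n}{c_{\min}^2}\right).$$

Given $G$, the mean of $\|\hat\theta_{LS}-\bar\theta\|^2$ is at most $\sigma^2m/(c_{\min}n)$. The bound is therefore $O_P(m/n)$. With Lemma 1, this recovers the theorem of Aravkin et al. under its original assumptions, with rate $n^{-1/2}$. A restriction to a ball with $\bar\lambda$ in its interior is inactive with probability tending to one.

### 3.2 Properties using exponentially many Gaussian regressors

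We now impose the following conditions, where $K\ge1$ is an integer.

- **(A1)** The rows of $G$ are independent $N(0,\Psi)$ vectors, with $K^{-1}\mathbf I\preceq\Psi\preceq K\mathbf I$.
- **(A2)** Each block row of $\Omega=\Psi^{-1}$ has at most $K$ nonzero blocks.
- **(A3)** With $k=\max_ik_i$, every block has size $k_i\ge k/K$.
- **(A4)** $\gamma\sigma^2\le K$, and $\gamma\|\bar\theta^{(i)}\|^2\le Kk_i$ for all $i$.

Conditions (A1) and (A2) cover independent blocks with any well-conditioned internal covariance. They also cover the correlations $\beta^{|i-j|}$, for fixed $|\beta|<1$, that appear in the experiments of Aravkin et al. Condition (A4) holds for fixed $\gamma$ and $\sigma$ when the coefficients are bounded. It imposes nothing on ARD.

**Theorem 3.** *For each $K$ and each $\delta\in(0,1)$ there is a constant $C=C(K,\delta)$ with the following property. Assume (A1)–(A4), let $d$ be an integer with $\max(s,1)\le d\le p$, and put*
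$$D=d\Big(k+\log\frac{ep}{d}\Big).$$
*If $n\ge CD$, then with probability at least $1-\delta$ the global minimizer of (2) satisfies, simultaneously for all sets $I$ of at most $d$ blocks,*
$$\sum_{i\in I}k_i\big(\hat\lambda_i^{1/2}-\bar\lambda_i^{1/2}\big)^2\;\le\;\sum_{i\in I}R_i^2\;\le\;C\,\frac{\sigma^2D}{n}.\tag{7}$$

The set $I$ may contain null blocks and may depend on the data. No lower bound on the nonzero coefficients is required.

To see the idea, suppose that the error on a few blocks is large. The other blocks must then explain the noise plus an additional Gaussian vector, at little more than the cost of explaining the noise alone. The optimal value of (2) grows at a definite rate with the length of the data, so the additional vector must point in an exceptionally favourable direction.

When $\log(p/n)\le Ck$, Gaussian concentration excludes such directions. For larger $p$ that bound is too weak. We then set aside some blocks and use sums of their columns to build a competitor with a smaller objective.

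### 3.3 Optimality

**Proposition 4.** *Let $\Psi=\mathbf I$, $k_i=k$, $p\ge4s$ and $s\log(p/s)\ge14$. Let $a>0$ satisfy $a^2\le\sigma^2\log(p/s)/(10n)$ and $\gamma a^2\le K$. For every estimator $\tilde\lambda\in\mathbb R_+^p$ there is a $\bar\theta$ with $s$ nonzero blocks, each of norm $a$, such that with probability at least $1/2$*
$$\max_{|I|\le s}\sum_{i\in I}k\big(\tilde\lambda_i^{1/2}-\bar\lambda_i^{1/2}\big)^2\ge\frac{sa^2}{24K}.$$

Thus, for bounded $k$ and in this range of $(p,s)$, the rate in (7) with $d=s$ is optimal up to a constant. For growing $k$, the term $sk/n$ is the cost of estimating the coefficients on a known support. We do not claim that it is optimal for the hyperparameters alone.

**Corollary 5.** *Fix $K$, $k$, $s\ge1$, $\sigma$ and $\gamma$, and let $p=p_n$.*

1. *If (A1)–(A4) hold, $\|\bar\theta\|$ is bounded and $\log p_n=o(n)$, then*
$$\max_{i\le p_n}|\hat\lambda_i-\bar\lambda_i|=O_P\Big(\sqrt{\log(ep_n)/n}\Big).$$
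2. *Suppose that $\limsup n^{-1}\log p_n>0$, and take $\Psi=\mathbf I$ and $k_i=k$. For every sequence of estimators $\tilde\lambda$ there is a bounded sequence of vectors $\bar\theta$, each with $s$ nonzero blocks, along which $\max_i|\tilde\lambda_i-\bar\lambda_i|$ does not tend to zero in probability.*

### 3.4 A thresholded estimator

The next estimator is the block version of the one proposed by Yee and Atchadé, with squared column norms replaced by $n$. It does not use $s$.

**Corollary 6.** *Assume the hypotheses of Theorem 3 with $d=s\ge1$, enlarging $C$ if necessary. Fix $C'\ge C$ and let $\tau^2=C'\sigma^2(k+\log(ep))/n$. Set to zero every $\hat\lambda_i$ with $k_i\hat\lambda_i\le\tau^2$, and let $\tilde\theta$ be the resulting posterior mean. With probability at least $1-2\delta$, the vector $\tilde\theta$ has fewer than $2s$ nonzero blocks and*
$$\|\tilde\theta-\bar\theta\|^2\le C''\,\frac{\sigma^2s\,(k+\log(ep))}{n},$$
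*where $C''$ depends only on $K$, $\delta$ and $C'$.*

## 4. Conclusions

The interpretation of the HGLasso and ARD hyperparameters as measures of block energy remains valid far beyond fixed dimension. For the designs considered here:

- all hyperparameters are estimated simultaneously, at a rate that is minimax for bounded blocks;
- the rate $\gamma$ of the hyperprior need not increase with $n$ or $p$;
- one thresholding step removes the accumulated error on the null blocks.

Like the theorem it extends, Theorem 3 concerns a global minimizer and a known noise variance. It says nothing about other stationary points or about the cost of finding the minimizer. Its proof uses Gaussianity and (A2), and we do not know whether they can be removed outside the range of Proposition 2.

## 5. Appendix

### 5.1 Proof of Proposition 2

Since $y-G\hat\theta=\sigma^2Wy$, we have $\hat\theta_{LS}-\hat\theta=\sigma^2(G^\top G)^{-1}G^\top Wy$. Summing (4) and using $W\preceq\sigma^{-2}\mathbf I$ gives
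$$\|G^\top Wy\|^2\le m(c_{\max}n/\sigma^2+2\gamma).$$
On the active coordinates, $V$ is the inverse of $\hat\Lambda^{-1}+\sigma^{-2}G^\top G$ restricted to those coordinates, and it vanishes elsewhere. Hence $\operatorname{tr}V\le\sigma^2m/(c_{\min}n)$. Now use $\|\hat\theta-\bar\theta\|^2\le2\|\hat\theta_{LS}-\bar\theta\|^2+2\|\hat\theta-\hat\theta_{LS}\|^2$. ∎

### 5.2 Proof of Theorem 3

#### Notation and elementary facts

Replacing $(y,\bar\theta,\lambda,\gamma)$ by $(y/\sigma,\bar\theta/\sigma,\lambda/\sigma^2,\gamma\sigma^2)$, we may assume $\sigma=1$ and $\gamma\le K$. The positive constants $c,C$ depend only on $K$ and $\delta$ and may change from line to line. We take $n/D$ as large as needed. It suffices to prove the second inequality in (7) with failure probability $4\delta$.

Define
$$\begin{gathered}\eta=\sqrt{D/n},\qquad \ell=\max\{1,k^{-1}\log(p/n)\},\qquad d_1=\Big\lceil\frac D{k\ell}\Big\rceil,\\ b=\Big\lfloor\frac{n\log(e\ell)}{32k\ell}\Big\rfloor,\qquad\nu=4e^{14}K\ell^{1/4},\qquad Q=\min\Big\{\frac{bk}{2K},\frac n{4K\nu^3}\Big\}.\end{gathered}\tag{8}$$
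Since $d\le D\le n$, we have
$$D\ge dk\ell,\qquad D\ge\log(ep),\qquad d\le d_1\le\frac{2D}{k\ell},\qquad b\ge400K^2d_1,\qquad Q\ge c\,\frac{n\log(e\ell)}\ell.\tag{9}$$
The last two inequalities use that $n/D$ is large.

For a set $U$ of blocks let
$$\Phi_U(x)=\min\{F(\lambda;x):\lambda\ge0,\ \lambda_i=0\text{ for }i\in U\},\qquad\Phi=\Phi_\emptyset.$$
The function $\Phi_U$ depends only on the blocks of $G$ outside $U$, and $0\le\Phi(x)\le\Phi_U(x)\le\|x\|^2$. Moreover $\sqrt{\Phi_U}$ is 1-Lipschitz. Indeed, each $\sqrt{F(\lambda;x)}$ is the norm of a vector $(c_\lambda,\Sigma(\lambda)^{-1/2}x)$, and $\Sigma(\lambda)\succeq\mathbf I$.

Given $\Sigma\succeq\mathbf I$, a matrix $X$ and a vector $z$, put $M=\mathbf I+X^\top\Sigma^{-1}X$ and $\hat\phi=M^{-1}X^\top\Sigma^{-1}z$. Then, for every $\phi$,
$$\begin{gathered}\det(\Sigma+XX^\top)=\det\Sigma\,\det M,\\ z^\top(\Sigma+XX^\top)^{-1}z=(z-X\phi)^\top\Sigma^{-1}(z-X\phi)+\|\phi\|^2-(\phi-\hat\phi)^\top M(\phi-\hat\phi).\end{gathered}\tag{10}$$
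Let $\lambda'\ge0$ vanish on $U$, and take $X=G\Lambda'^{1/2}$. Adding $\lambda'$ to a minimizer for $x$ gives
$$\Phi_U(x+X\phi)\le\Phi_U(x)+\|\phi\|^2+\log\det(\mathbf I+X^\top X)+2\gamma\sum_i\lambda_i'.\tag{11}$$

A set $T$ of blocks, used as a subscript, selects its $m_T=\sum_{i\in T}k_i$ coordinates. Let $\mathcal N(T)=\{j:\Omega_{ij}\ne0\text{ for some }i\in T\}$. This set contains $T$ and has at most $K|T|$ elements. Put
$$H_T=G\,\Omega_{\cdot T}\,\Omega_{TT}^{-1/2}.$$
Computing covariances with $\Psi\Omega=\mathbf I$ shows that $H_T$ has independent $N(0,1)$ entries and is independent of $(v,G_{T^c})$. For $w\in\mathbb R^{m_T}$, the vector $\xi=\Omega_{\cdot T}\Omega_{TT}^{-1/2}w$ is supported on $\mathcal N(T)$ and satisfies
$$H_Tw=G\xi,\qquad\xi_T=\Omega_{TT}^{1/2}w,\qquad\|\xi\|^2\le K\xi^\top\Psi\xi=K\|w\|^2.\tag{12}$$

The first lemma adapts an argument of Wipf and Rao (2004) to blocks.

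**Lemma 7.** *Almost surely, $\hat\lambda$ has at most $n$ nonzero entries.*

*Proof.* Almost surely, any $n+1$ of the matrices $\Gamma_i=G^{(i)}G^{(i)\top}$ are linearly independent. This is because their Gram determinant is a polynomial in $G$ that is nonzero when they equal $e_1e_1^\top,\dots,e_ne_n^\top,(e_1+e_2)(e_1+e_2)^\top$.

If $n+1$ entries of $\hat\lambda$ are positive, choose $u\ne0$ supported on them with $\sum_iu_i\Gamma_iWy=0$. Then $\Sigma(\hat\lambda+\tau u)Wy=y$ for small $|\tau|$. Along this line the first term of (2) is strictly concave, the second is constant and the third is affine. This contradicts minimality. ∎

**Lemma 8.** *Let $\mathcal E$ be the event that $\|v\|^2\le4n$ and*
$$\nu^{-1}n(\alpha^2+\|\beta\|^2)\le\|\alpha v+G\beta\|^2\le\nu n(\alpha^2+\|\beta\|^2)\tag{13}$$
*for all $\alpha\in\mathbb R$ and all $\beta$ with at most $2b$ nonzero blocks. Then $\mathbb P(\mathcal E)\ge1-3e^{-n/2}\ge1-\delta$.*

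*Proof.* We use two known facts about the extreme singular values of a standard Gaussian $n\times q$ matrix, $2\le q\le n$.

- Each of the events $s_{\max}\ge\sqrt n+\sqrt q+u$ and $s_{\min}\le\sqrt n-\sqrt q-u$ has probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- $\mathbb P(s_{\min}\le u)\le\{eu\sqrt n/(n-q+1)\}^{n-q+1}$ (Chen and Dongarra, 2005; see Halko, Martinsson and Tropp, 2011, Proposition A.3).

If $q\le n/2$ and $x\ge2e$, all singular values therefore lie in $[\sqrt n/x,x\sqrt n]$ except with probability $2(2e/x)^{n/2}$. Take $x=2e^7\ell^{1/8}$, so that $\nu=Kx^2$, and put $\epsilon=2bk/n\le\log(e\ell)/(16\ell)\le1/16$. By (A1), for a fixed set of $\min(2b,p)$ blocks, (13) fails with probability at most $2e^{-3n}\ell^{-n/16}$.

If $p\le2b$ there is one such set. Otherwise the logarithm of their number is at most
$$\frac{\epsilon n}k\Big(\log\frac pn+\log(ek)+\log\frac1\epsilon\Big)\le n\Big(\epsilon\ell+\epsilon\log\frac e\epsilon\Big)\le n\Big(\frac{1+\log\ell}{16}+1\Big).$$
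A union bound, together with $\mathbb P(\|v\|>2\sqrt n)\le e^{-n/2}$, completes the proof. ∎

Suppose that $\mathcal E$ holds and that $\xi$ is supported on at most $j\le b$ blocks outside $U$. Taking $\lambda_i'=\|\xi\|^2/(jk)$ on those blocks in (11) gives
$$\Phi_U(x+G\xi)\le\Phi_U(x)+\pi_j(\|\xi\|)+2\gamma\|\xi\|^2,\qquad\pi_j(a)=jk+jk\log\Big(1+\frac{\nu na^2}{jk}\Big).\tag{14}$$
The function $\pi_j(a)$ increases in both $j$ and $a$. Put
$$\psi(a)=\eta^2\log(e+a^2/\eta^2).$$
For $j\le400K^2d_1$, the bounds (9) and (A4) give
$$\pi_j(\sqrt Ka)\le C\frac D\ell\log\Big(e+\frac{\nu\ell a^2}{\eta^2}\Big)\le CQ\psi(a),\qquad1+2\gamma\|\bar\theta\|^2\le Cdk\le CQ\psi(a).\tag{15}$$

#### Growth of the optimal value

**Lemma 9.** *Assume $\mathcal E$. Let $x=\alpha v+Gt$, where $t$ is supported on at most $b$ blocks of $U$ and $\alpha^2+\|t\|^2\ge1/(2K)$. Then*
$$\Phi_U(\rho x)\ge\Phi_U(x)+2Q\log\rho\qquad(\rho\ge1).$$

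*Proof.* Let $\lambda$ attain $\Phi_U(x)$ and write $\Sigma=\Sigma(\lambda)$. We first show that $x^\top\Sigma^{-1}x\ge Q$. We may suppose that $x^\top\Sigma^{-1}x<bk/(2K)$.

The function $\operatorname{df}(\lambda)=\operatorname{tr}(\mathbf I-\Sigma(\lambda)^{-1})$ is concave and increasing on $\mathbb R_+^p$. The derivative of $F(\tau\lambda;x)$ vanishes at $\tau=1$, so
$$\operatorname{df}(\lambda)=x^\top\Sigma^{-1}x-\|\Sigma^{-1}x\|^2-2\gamma\sum_i\lambda_i<\frac{bk}{2K}.$$
Put $\lambda_*=\nu/n$. If $|B|=b$, then by (13) the matrix $\lambda_*G_BG_B^\top$ has $m_B$ eigenvalues that are at least one. Hence $\operatorname{df}(\lambda_*1_B)\ge m_B/2\ge bk/(2K)$.

Let $u_i=\min(\lambda_i/\lambda_*,1)$. If $\sum_iu_i\ge b$, then $u$ dominates a convex combination of indicators of sets of size $b$. Concavity and monotonicity would give $\operatorname{df}(\lambda)\ge bk/(2K)$, which is false. Therefore $\sum_iu_i<b$.

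It follows that $B=\{i:\lambda_i\ge\lambda_*\}$ has fewer than $b$ elements. It also follows that $u$ is a convex combination of indicators of sets of size at most $b$, so (13) gives
$$\sum_{i\notin B}\lambda_i\Gamma_i\preceq\lambda_*\sum_iu_i\Gamma_i\preceq\nu^2\mathbf I.$$
Let $z$ be the component of $x$ orthogonal to the columns of $G_B$. Since $B$ is disjoint from $U$, (13) gives $\|z\|^2\ge n/(2K\nu)$. By Cauchy–Schwarz,
$$x^\top\Sigma^{-1}x\ge\frac{(x^\top z)^2}{z^\top\Sigma z}\ge\frac{\|z\|^2}{1+\nu^2}\ge\frac n{4K\nu^3}\ge Q.$$

The function $\tau\mapsto\Phi_U(\sqrt\tau x)$ is a minimum of affine functions, hence concave. Applying the bound just proved to $\sqrt\tau x$ shows that it has a supergradient of at least $Q/\tau$ at each $\tau\ge1$. Integrate over $[1,\rho^2]$. ∎

The next lemma shows that a large error on $T$ forces the other blocks to fit a certain vector unusually well.

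**Lemma 10.** *Assume $\mathcal E$. Let $S\subseteq T\subseteq U$, with $1\le|T|\le3Kd_1$ and $\mathcal N(T)\cap U=T$. Suppose that $\hat\lambda$ vanishes on $U\setminus T$. There is a $w\in\mathbb R^{m_T}$, of norm $a$, such that $\sum_{i\in T}R_i^2\le Ka^2$ and, for $1\le\rho\le1+a$,*
$$\Phi_U\Big(\frac{v+H_Tw}\rho\Big)\le\Phi(v)-2Q\log\rho+CQ\psi(a)+C\frac{a^2}{\rho^2}.\tag{16}$$

*Proof.* Let $j=3K^2d_1$, and let $\lambda^\circ$ be $\hat\lambda$ with its entries in $T$ set to zero. Use (10) with $\Sigma=\Sigma(\lambda^\circ)$, $X=G_T\hat\Lambda_{TT}^{1/2}$ and $z=y$. The Gaussian posterior formulas give
$$\hat\theta_T=\hat\Lambda_{TT}^{1/2}\hat\phi,\qquad V_{TT}=\hat\Lambda_{TT}^{1/2}M^{-1}\hat\Lambda_{TT}^{1/2}.$$
For $\epsilon\in\{-1,1\}^{m_T}$ put $\phi=\hat\phi+M^{-1/2}\epsilon$ and $t=\bar\theta_T-\hat\Lambda_{TT}^{1/2}\phi$, extended by zero outside $T$. The average of $\|t\|^2$ over $\epsilon$ is $\sum_{i\in T}R_i^2$. Fix an $\epsilon$ for which $\|t\|^2$ is at least this average. Since $y-X\phi=v+Gt$, (10) gives
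$$\Phi(y)=F(\lambda^\circ;v+Gt)+\|\phi\|^2-m_T+\log\det M+2\gamma\sum_{i\in T}\hat\lambda_i.\tag{17}$$

If $\|t\|\le\|\bar\theta\|$, apply (11) and (14) to $y=v+X\phi+Gt$. Otherwise apply (14) to $y=v+G\bar\theta$. In either case,
$$\Phi(y)\le\Phi(v)+\|\phi\|^2+\log\det(\mathbf I+X^\top X)+2\gamma\sum_{i\in T}\hat\lambda_i+\pi_j(\|t\|)+2\gamma\|\bar\theta\|^2.\tag{18}$$

To compare the determinants, note that
$$\operatorname{tr}(XM^{-1}X^\top)=\operatorname{tr}(G_TV_{TT}G_T^\top)\le\nu n\operatorname{tr}V_{TT}\le\nu n\|t\|^2.$$
Using $M\succeq\mathbf I$ and the concavity of the logarithm,
$$\log\frac{\det(\mathbf I+X^\top X)}{\det M}\le\log\det(\mathbf I+M^{-1/2}X^\top XM^{-1/2})\le m_T\log\Big(1+\frac{\nu n\|t\|^2}{m_T}\Big).$$
As $\lambda^\circ$ vanishes on $U$, (17) and (18) imply
$$\Phi_U(v+Gt)\le\Phi(v)+2\pi_j(\|t\|)+2\gamma\|\bar\theta\|^2.$$

Set $w=\Omega_{TT}^{-1/2}t_T$, so that $a^2/K\le\|t\|^2\le Ka^2$. For $1\le\rho\le1+a$ we have $(1+\|t\|^2)/\rho^2\ge1/(2K)$. Lemma 9 therefore gives
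$$\Phi_U\big((v+Gt)/\rho\big)\le\Phi_U(v+Gt)-2Q\log\rho.$$
By (12), $H_Tw=Gt+G\xi'$, where $\|\xi'\|^2\le Ka^2$ and $\xi'$ is supported on $\mathcal N(T)\setminus T$. This set has at most $j$ blocks and is disjoint from $U$. Apply (14) to $\xi'/\rho$, and then (15), to obtain (16). ∎

#### Two Gaussian lemmas

The first lemma is standard. It combines the Maurey–Pisier argument (Pisier, 1986) with chaining, as in Schechtman (1989).

**Lemma 11.** *Let $H$ be a standard Gaussian $n\times q$ matrix, $f$ an $L$-Lipschitz function on $\mathbb R^n$, and $u_0$ a unit vector. Let $\varepsilon>0$ and $z\ge q$. With probability at least $1-2e^{-z}$,*
$$|f(Hu)-f(Hu_0)|\le CL\varepsilon\sqrt z$$
*for all unit vectors $u$ with $\|u-u_0\|\le\varepsilon$. Here $C$ is absolute.*

*Proof.* By approximation we may take $f$ smooth. If $q=1$, append an independent column. Join two unit vectors $u,u'$ by a unit-speed arc $u(\tau)$ of length $\tau_0\le\frac\pi2\|u-u'\|$. At each $\tau$, the vectors $Hu(\tau)$ and $H\dot u(\tau)$ are independent and standard Gaussian. Writing the increment as $\int_0^{\tau_0}\nabla f(Hu(\tau))^\top H\dot u(\tau)\,d\tau$ and using Jensen's inequality gives
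$$\mathbb E\exp\{x(f(Hu')-f(Hu))\}\le\exp(x^2L^2\tau_0^2/2)\qquad(x\in\mathbb R).$$
For a process with such increments, Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) bounds the oscillation, with probability at least $1-2e^{-z}$, by $CL$ times the sum of the entropy integral and $\sqrt z$ times the diameter. Here the entropy integral is at most $C\varepsilon\sqrt q$ and the diameter is at most $2\varepsilon$. ∎

Let $\mu$ be the standard Gaussian measure on $\mathbb R^n$. The sums in the next lemma form a sparse regression code. Venkataramanan, Joseph and Tatikonda (2014) used the second moment method to show that such codes hit a ball. Hypercontractivity lets us replace the ball by an arbitrary set. Following a second moment bound by concentration is a device of Frieze (1990).

**Lemma 12.** *Let $g_{l,j}$, for $l\le r$ and $j\le N$, be independent with law $\mu$. For $\mathbf j\in\{1,\dots,N\}^r$ put $Z_{\mathbf j}=r^{-1/2}\sum_lg_{l,j_l}$. If $A$ is closed and $\mu(A)\ge N^{-r/4}$, then*
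$$\mathbb E\min_{\mathbf j}\operatorname{dist}(Z_{\mathbf j},A)^2\le2r/\sqrt N.$$

*Proof.* Standard Gaussian vectors with correlation $\varrho\in[0,1]$ satisfy
$$\mathbb P(Z\in A,Z'\in A)\le\mu(A)^{2/(1+\varrho)}\le\mu(A)^{2-2\varrho}$$
by hypercontractivity (Nelson, 1973). If $\mathbf j$ and $\mathbf j'$ agree in $o$ positions, then $\varrho=o/r$, and the right side is at most $\mu(A)^2N^{o/2}$. For a uniformly chosen pair, $o$ is binomial with parameters $r$ and $1/N$. The number $Y$ of indices with $Z_{\mathbf j}\in A$ thus satisfies
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le(1+N^{-1/2})^r.$$
Hence $\mathbb P(Y>0)\ge e^{-r/\sqrt N}$.

Talagrand's (1996) inequality bounds the squared quadratic Wasserstein distance to a standard Gaussian law by twice the relative entropy. We can therefore couple the array $(g_{l,j})$ with a copy conditioned on $\{Y>0\}$, at mean squared distance at most $2r/\sqrt N$. The function $\min_{\mathbf j}\operatorname{dist}(Z_{\mathbf j},A)$ is 1-Lipschitz in the array and vanishes on the conditioned copy. ∎

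#### The inequality to be established

For each set $I$ of $d$ blocks we shall apply Lemma 10 with some $T\supseteq I$. It suffices to show, on one event of probability at least $1-4\delta$, that whenever the resulting $a$ exceeds $\eta$,
$$\log(1+\eta a)\le C_*\psi(a),\tag{19}$$
where $C_*=C_*(K,\delta)$.

Indeed, put $x=a/\eta$. The quantity $\eta^{-2}\log(1+\eta^2x)$ decreases in $\eta$. Once $\eta^2\le1/(3C_*)$, inequality (19) therefore implies $(1+x/(3C_*))^3\le e+x^2$. Thus $x\le C$, and $\sum_{i\in I}R_i^2\le Ka^2\le CD/n$.

We shall also use the following elementary implication, valid for $X,\Delta\ge0$:
$$Y\le\min\{4n,(\sqrt X+\Delta)^2\}\quad\Longrightarrow\quad X\ge Y-4\sqrt n\,\Delta.\tag{20}$$

The argument splits at a large constant $\ell_0=\ell_0(K,\delta)$. In Case 1 the constants $c,C$ do not depend on $\ell_0$, and that case fixes its value.

#### Case 1: $\ell>\ell_0$

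Here $p=ne^{k\ell}$. Put
$$r=400Kd_1,\qquad N=\lceil e^{k\ell/2}\rceil,\qquad\varepsilon=e^{-\ell/8}.$$

**Step 1: reserving blocks.** This is a form of the sprinkling method from random graph theory. By (A2), a greedy choice gives a set $J_0$ of at least $p/K$ blocks for which $\Omega_{J_0J_0}$ is block diagonal. For large $\ell_0$,
$$\frac{rNn}{|J_0|}\le800K^2d_1e^{-k\ell/2}\le\delta d_1\le n.$$
In particular $rN\le|J_0|$. Let $J$ consist of the $rN$ indices $j\in J_0$ for which $\mathbb P(\hat\lambda_j>0)$ is smallest. This set is deterministic. By Lemma 7, the expected number of active blocks in $J$ is at most $\delta d_1$. With probability at least $1-\delta$, at most $d_1$ of them are active.

Let $\mathcal T$ be the family of all sets
$$T=T'\cup\big(J\cap\mathcal N(T')\big),\qquad T'=S\cup I\cup J',\quad|I|=d,\quad J'\subseteq J,\quad|J'|=d_1.$$
To each of them attach $U=T\cup J$. Then $|T|\le3Kd_1$. Since $\Omega_{JJ}$ is block diagonal, $\mathcal N(T)\cap U=T$. For large $\ell_0$,
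$$|\mathcal T|\le e^D(400eKN)^{d_1}\le e^{D+k\ell d_1}\le e^{3D}.$$

Let $\mathcal A$ be the set of multiples of $n^{-2}$ in $[0,1/\eta]$. It has at most $n^3\le e^{3D}$ elements. For $T\in\mathcal T$ and $\alpha\in\mathcal A$ define
$$f_{T,\alpha}(g)=\sqrt{\Phi_U(v+\alpha g)},\qquad q_{T,\alpha}=\inf\{q:\mu(f_{T,\alpha}\le q)\ge N^{-r/4}\}.$$
The function $f_{T,\alpha}$ is $\alpha$-Lipschitz. Both it and its quantile are determined by $(v,G_{U^c})$, and
$$\mu(f_{T,\alpha}<q_{T,\alpha})\le N^{-r/4}\le\mu(f_{T,\alpha}\le q_{T,\alpha}).$$

**Step 2: the columns in $T$ cannot do much better than the quantile.** We claim that, apart from an event of probability $\delta$, on $\mathcal E$ we have
$$f_{T,\alpha}(H_T\omega-\eta v)\ge q_{T,\alpha}-C\alpha\varepsilon\sqrt D\tag{21}$$
for all $T\in\mathcal T$, all $\alpha\in\mathcal A$ and all unit vectors $\omega$.

Since $m_T\le6KD/\ell$, the unit sphere of $\mathbb R^{m_T}$ has an $\varepsilon$-net of size at most $(3/\varepsilon)^{m_T}\le e^{12KD}$. There are thus at most $e^{18KD}$ triples $(T,\alpha,\omega_0)$ with $\omega_0$ in the net.

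Fix such a triple and condition on $(v,G_{T^c})$, with $\|v\|^2\le4n$. Then $g=H_T\omega_0$ has law $\mu$. For any Borel set $A$ and vector $h$, Cauchy–Schwarz gives
$$\mathbb P(g-h\in A)=\mathbb E\big[1_A(g)e^{-h^\top g-\|h\|^2/2}\big]\le\mu(A)^{1/2}e^{\|h\|^2/2}.$$
Take $h=\eta v$ and $A=\{f_{T,\alpha}<q_{T,\alpha}\}$. The probability is at most $N^{-r/8}e^{2D}\le e^{-25KD+2D}$.

Under the same conditioning, apply Lemma 11 to $g\mapsto f_{T,\alpha}(g-\eta v)$, with centre $\omega_0$ and $z=19KD$. A union bound over the triples proves (21), with exceptional probability at most $e^{-5D}+2e^{-D}$. This is at most $\delta$ because $D\ge\ell>\ell_0$.

**Step 3: the reserved columns nearly attain the quantile.** Put
$$\zeta=\Big(\frac{2r}{\delta\sqrt N}\Big)^{1/2}\le C\varepsilon\sqrt D,\qquad\kappa(\alpha)=\pi_{Kr}(\sqrt K\alpha)+2K^2\alpha^2.$$
We claim that, apart from an event of probability $\delta$, on $\mathcal E$ we have
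$$\Phi(v)\le\min_{T\in\mathcal T,\ \alpha\in\mathcal A}\big\{(q_{T,\alpha}+\alpha\zeta)^2+\kappa(\alpha)\big\}.\tag{22}$$

Condition on $(v,G_{J^c})$. Every $U$ contains $J$, so this determines all the functions and quantiles of Step 1. It therefore determines a pair $(T,\alpha)$ attaining the minimum in (22), and only this pair needs to be considered.

The first columns of the matrices $H_{\{j\}}$, $j\in J$, are distinct columns of $H_J$. Conditionally they are $rN$ independent standard Gaussian vectors. Arrange them in $r$ groups of $N$, and apply Lemma 12 with $A=\{f_{T,\alpha}\le q_{T,\alpha}\}$. By Markov's inequality, with probability at least $1-\delta$ one of the sums $Z$ lies within $\zeta$ of $A$. Then
$$\Phi(v+\alpha Z)\le\Phi_U(v+\alpha Z)\le(q_{T,\alpha}+\alpha\zeta)^2.$$
By (12), applied to the $r$ blocks used in the sum, $Z=G\xi$ with $\|\xi\|^2\le K$ and with at most $Kr$ nonzero blocks in $\xi$. On $\mathcal E$, (14) gives $\Phi(v)\le\Phi(v+\alpha Z)+\kappa(\alpha)$. This proves (22).

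**Step 4: comparison.** With probability at least $1-4\delta$, the event $\mathcal E$ and the conclusions of Steps 1–3 all hold. Given $I$, choose $J'$ to contain the active blocks of $J$, and apply Lemma 10 to the corresponding $T$ and $U$. Suppose $a>\eta$, and put
$$\rho=1+\eta a,\qquad\alpha=a/\rho,\qquad\omega=w/a.$$
Since $1/\rho=1-\eta\alpha$,
$$x:=\frac{v+H_Tw}\rho=v+\alpha(H_T\omega-\eta v).$$

Let $\alpha'$ be the largest element of $\mathcal A$ not exceeding $\alpha$. By (12), (13) and $\ell\le n$, we have $\|H_T\omega-\eta v\|\le Cn$. Replacing $\alpha$ by $\alpha'$ in $x$ therefore changes $\sqrt{\Phi_U(x)}$ by at most $C/n$. From (21),
$$q_{T,\alpha'}+\alpha'\zeta\le\sqrt{\Phi_U(x)}+\Delta,\qquad\Delta=C(\alpha\varepsilon\sqrt D+1/n).$$
Since $\kappa$ is increasing, (22) and (20) give
$$\Phi_U(x)\ge\Phi(v)-\kappa(\alpha)-4\sqrt n\,\Delta.$$
Compare this with (16), using (15) and $\alpha\le a$. The result is
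$$2Q\log\rho\le CQ\psi(a)+C\alpha^2+C\varepsilon n\eta\alpha.$$

Now $\eta\alpha=1-1/\rho\le\min(1,\log\rho)$ and $\eta^{-2}=n/D\le n/\ell$. The last two terms are consequently at most
$$Cn\big(\ell^{-1}+e^{-\ell/8}\big)\log\rho.$$
Because $Q\ge cn\log(e\ell)/\ell$, this is at most $Q\log\rho$ when $\ell_0$ is large enough. We obtain $\log\rho\le C\psi(a)$, which is (19).

#### Case 2: $\ell\le\ell_0$

Now $Q\ge cn$. Take $U=T=S\cup I$. There are at most $e^D$ such sets, and $m_T+1\le3D$. Given $G_{T^c}$, the function $f=\sqrt{\Phi_T}$ is fixed and the matrix $H=[v,H_T]$ is standard Gaussian.

For every $T$ and every integer $j\ge0$, apply Lemma 11 with centre $e_1$, radius $2^j\eta$ and $z=2^jC_1D$. Choose $C_1=C_1(\delta)\ge3$ so large that the total failure probability $2e^D\sum_je^{-2^jC_1D}$ is at most $\delta$. For a unit vector $u$, use the smallest $j$ with $2^j\eta\ge\|u-e_1\|$. This gives, for all $T$ and $u$,
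$$|f(Hu)-f(v)|\le C\sqrt n\,\big(\eta^2+\eta^{1/2}\|u-e_1\|^{3/2}\big).$$

On $\mathcal E$, take $w$ from Lemma 10, and put $\rho=\sqrt{1+a^2}$ and $u=(1,w)/\rho$. Both $\|u-e_1\|^2=2-2/\rho$ and $a^2/\rho^2$ are at most $2\log\rho$. By (20) and $\Phi(v)\le\Phi_T(v)\le4n$,
$$\Phi_T(Hu)\ge\Phi(v)-Cn\big(\eta^2+\eta^{1/2}(\log\rho)^{3/4}\big).$$
Comparing with (16) and dividing by $Q$, we find
$$\log\rho\le C\psi(a)+C\eta^{1/2}(\log\rho)^{3/4}+\frac Cn\log\rho.$$
By Young's inequality, the middle term is at most $\frac14\log\rho+C\eta^2$. The last term is at most $\frac14\log\rho$, since $n$ is large. Hence $\log(1+a^2)\le C\psi(a)$, which implies (19) for $a>\eta$. This completes the proof of Theorem 3. ∎

### 5.3 Proofs of Proposition 4 and Corollary 5

We use the standard Fano argument. For $p\ge4s$ there is a family $\mathcal S$ of $s$-subsets of $\{1,\dots,p\}$, with $\log|\mathcal S|\ge\frac15s\log(p/s)$, whose pairwise symmetric differences have more than $s/2$ elements (Massart, 2007, Lemma 4.10). To each subset attach the vector $\bar\theta$ that equals $ae_1$ on each of its blocks and is zero elsewhere.

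The Kullback–Leibler divergence of the law of $(G,y)$ from its law under $\bar\theta=0$ is $nsa^2/(2\sigma^2)\le\frac14\log|\mathcal S|$. Also $\log2\le\frac14\log|\mathcal S|$. By Fano's inequality, every rule for identifying the subset errs with probability at least $1/2$ on some member of $\mathcal S$.

On a nonzero block, (3) gives $\gamma\bar\lambda_i\le K$, and hence $k\bar\lambda_i\ge a^2/(3K)$. In the norm $x\mapsto\max_{|I|\le s}\|x_I\|$, the vectors $((k\bar\lambda_i)^{1/2})_{i\le p}$ therefore have pairwise squared distances at least $sa^2/(6K)$. An estimate with squared error below $sa^2/(24K)$ identifies the subset. This proves Proposition 4.

Part 1 of Corollary 5 follows from Theorem 3 with $d=s$, since the $\bar\lambda_i$ are bounded. For part 2, a sufficiently small fixed $a$ satisfies the hypotheses of Proposition 4 along a subsequence. We may assume $\tilde\lambda\ge0$, and then $|\tilde\lambda_i-\bar\lambda_i|\ge(\tilde\lambda_i^{1/2}-\bar\lambda_i^{1/2})^2$. ∎

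### 5.4 Proof of Corollary 6

Take $\sigma=1$, and allow constants to depend on $C'$. Since $k+\log(ep)\le D\le n$, we have $\tau^2\le C'$. Let $B=\{i:k_i\hat\lambda_i>\tau^2\}$ and $T=B\cup S$.

On the event of Theorem 3, the right side of (7) is at most $s\tau^2$. Hence $|B\setminus S|<s$, and so $|T|<2s$ and $\sum_{i\in T}R_i^2\le2s\tau^2$.

Let $\beta$ be the restriction of $\hat\theta$ to $B$. For $i\in S\setminus B$, (6) gives $\|\hat\theta^{(i)}\|^2\le\tau^2+2\gamma\tau^4\le C\tau^2$. Therefore $\|\beta-\bar\theta\|^2\le Cs\tau^2$. Using (6) again, with $\hat\lambda_i\le2\bar\lambda_i+2R_i^2$ and $\gamma\bar\lambda_i\le K$,
$$\sum_{i\in B}\frac{\|\beta^{(i)}\|^2}{\hat\lambda_i}\le\sum_{i\in B}(k_i+2\gamma\hat\lambda_i)\le Csk.$$

The vector $\tilde\theta$ minimizes $\|y-G\theta\|^2+\sum_{i\in B}\|\theta^{(i)}\|^2/\hat\lambda_i$ among vectors supported on $B$. Let $P_T$ be the orthogonal projection onto the column space of $G_T$. Comparing $\tilde\theta$ with $\beta$ gives
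$$\|P_Tv-G(\tilde\theta-\bar\theta)\|^2\le\|P_Tv-G(\beta-\bar\theta)\|^2+Csk.$$

There are at most $e^{2D}$ sets of at most $2s$ blocks. By the Davidson–Szarek bounds and Gaussian concentration of $\|P_Tv\|$, with probability at least $1-\delta$ all of them satisfy $cn\mathbf I\preceq G_T^\top G_T\preceq Cn\mathbf I$ and $\|P_Tv\|^2\le CD$. On this event the last display yields $\|\tilde\theta-\bar\theta\|^2\le C(s\tau^2+D/n)\le Cs\tau^2$. ∎
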